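\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\V}{\mathsf{V}}

\begin{document}
\title{\Large A Short Proof of Asymptotic Normality for Double Debiased Machine Learning with Continuous Treatments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Colangelo and Lee that the kernel-based double debiased machine learning (DML) estimator of the average dose-response function is asymptotically linear and normal, even if one nuisance function is misspecified. We expand both the estimated moment function and its limit around the true nuisance functions, and subtract. Three terms remain, and each is controlled directly by one of the three rate conditions, whichever function is misspecified. The proof needs two derivatives and two moments instead of three. We also correct the stated bias under a misspecified regression and make explicit three regularity conditions that the original proof uses. Examples show that the theorem fails without these repairs.

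\smallskip\noindent
\textbf{Keywords}: Central limit theorem, continuous treatment, cross-fitting, double robustness.\\
\textbf{JEL Classification}: C14, C21
\end{abstract}

\section{Introduction}

We simplify the proof of the main result of \citet[Theorem 3.1]{CL}, hereafter CL.\footnote{Numbering and comments refer to the September 2023 version. We have not compared it with the later journal version.} An outcome $Y=g(T,X,\varepsilon)$ depends on a continuous treatment $T\in\mathbb R^d$, covariates $X$, and a disturbance $\varepsilon$. The target is the average dose-response function $\beta_t\equiv\E[g(t,X,\varepsilon)]$ at a given $t$. The DML estimator is a cross-fitted average of the moment function
\[
\psi(a,w)\equiv a+K_h\,w\,(Y-a),
\]
where $K_h=K_h(T-t)$ is a kernel weight and $a,w$ are functions of $X$. For $(a,w)$ it inserts estimates $(\hat\gamma,\hat\lambda)$ of the regression $\gamma=\E[Y|T=t,X]$ and the reciprocal density $\lambda=1/f_{T|X}(t|X)$. These converge to limits $(\bar\gamma,\bar\lambda)$, of which only one need be correct.

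Our proof rests on an identity. Define the residuals $\rho_1\equiv1-K_h\lambda$ and $\rho_2\equiv K_h(Y-\gamma)$ from the \emph{true} nuisance functions. Multiplying out the right side shows that, for all $a$ and $w$,
\begin{equation}
\psi(a,w)=\gamma+(a-\gamma)\rho_1+w\rho_2-K_h(a-\gamma)(w-\lambda).
\label{Eid}
\end{equation}
At $(\bar\gamma,\bar\lambda)$ the last term is zero, no matter which limit is correct. Hence
\begin{equation}
\psi(\hat\gamma,\hat\lambda)-\psi(\bar\gamma,\bar\lambda)
=(\hat\gamma-\bar\gamma)\rho_1+(\hat\lambda-\bar\lambda)\rho_2-K_h(\hat\gamma-\gamma)(\hat\lambda-\lambda).
\label{Ediff}
\end{equation}
The first two terms multiply a nearly centered residual by a distance to the \emph{limit}. The third is the product of the distances to the \emph{truth}. These are exactly the three quantities that CL assume to be small, so one moment bound gives asymptotic linearity. Taking expectations in \eqref{Eid} gives the bias.

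We obtain both conclusions of CL's theorem for every $d$, for their whole range of kernels and bandwidths, and with either nuisance function misspecified. The statement as printed is not literally true, however. Its bias formula is wrong when the regression is misspecified, and its proof uses three regularity conditions that are not among its hypotheses. We prove the repaired statement and give a counterexample for each repair.

\medskip\noindent
\textbf{Related literature:} The closest argument is CL's own, which expands around $(\bar\gamma,\bar\lambda)$. The resulting multipliers $1-K_h\bar\lambda$ and $K_h(Y-\bar\gamma)$ need not be nearly centered. CL therefore sort the remainder into four groups, and treat each of the two drift terms separately under correct and incorrect specification. Their product term involves distances to the limits and must be related back to the rate condition. A further kernel expansion yields the bias, and a third-moment calculation yields normality. With \eqref{Ediff}, the separate drift terms, the case distinctions, and the conversion of rates all disappear. A single kernel expansion serves both the remainder and the bias.

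Expanding a doubly robust moment around the truth is standard when both nuisance estimators are consistent; see \citet{CCDDHNR}, \citet{CEINR}, and \citet{CNS}. Our remainder bound has the form of the one in the last paper, and the conditioning argument for cross-fitting is taken from this literature. The product term reflects the mixed bias property of \citet{RSR}. What we add is the observation that using the expansion twice covers misspecification at no extra cost. Our use of Fatou's lemma for the Lindeberg condition is the familiar device behind the lemma of \citet{Scheffe}.

For continuous treatments, the moment function goes back to \citet{KZ} and \citet{SUZ}. \citet{Klosin} estimates $\lambda$ directly and proves normality with both nuisance estimators consistent. \citet{ZC} study a variant that evaluates the density at the observed treatment. \citet{KMMS} and, with proxy variables, \citet{HWC} allow a misspecified nuisance function for different estimators, which are local polynomial regressions of a pseudo-outcome.

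Section~\ref{SecEst} gives the assumptions, Section~\ref{SecAsy} the theorem, and Section~\ref{SecEx} the counterexamples. The Appendix contains the complete proof, which uses no result of CL.

\section{Setup and estimation}
\label{SecEst}

The data $(Y_i,T_i,X_i)$, $i=1,\dots,n$, are independent copies of $(Y,T,X)$. Let $f(y,s|x)$ be the density of $(Y,T)$ given $X=x$. From it we compute the conditional density $f(s|x)$ of $T$, and the mean $\gamma(s,x)$ and variance $\sigma^2(s,x)$ of $Y$ given $T=s$, $X=x$. Fix an interior point $t$ of the support of $T$, and put $\lambda(t,x)\equiv1/f(t|x)$. A nuisance function written without arguments is evaluated at $(t,X)$. The gradient $\nabla$ and the Laplacian $\Delta=\sum_{j=1}^d\partial_{t_j}^2$ act on the treatment argument.

\begin{assumption}\label{Amodel}
There are constants $c,C>0$ and an open ball $N$ centered at $t$ such that, for all $x$:
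\begin{enumerate}
\item[(a)] $T$ is independent of $\varepsilon$ given $X$, so that $\beta_t=\E[\gamma(t,X)]$;
\item[(b)] $f(t|x)\ge c$;
\item[(c)] on $N$, the functions $f(\cdot|x)$ and $\gamma(\cdot,x)$ have continuous first and second derivatives bounded by $C$, and $\sigma^2(\cdot,x)$ and each $f(y,\cdot|x)$ are continuous;
\item[(d)] $f(s|x)\le C$, $\sigma^2(s,x)\le C$, and $|\gamma(s,x)-\gamma(t,x)|\le C|s-t|$ wherever $f(s|x)>0$.
\end{enumerate}
\end{assumption}

The causal model enters only through the equality in (a). Write $K(u)\equiv\prod_{j=1}^dk(u_j)$, $K_h(v)\equiv h^{-d}K(v/h)$, $\kappa\equiv\int u^2k(u)du$, and $R_k\equiv\int k(u)^2du$.

\begin{assumption}[Kernel]\label{Akernel}
The function $k$ is bounded, $\int(1+u^2)|k(u)|du<\infty$, $\int k(u)du=1$, and $\int uk(u)du=0$.
\end{assumption}

The kernel may take negative values and have unbounded support. If its support is bounded, Assumption~\ref{Amodel}(d) is needed only for $s\in N$, because no other $s$ receives weight once $h$ is small.

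\medskip\noindent\textbf{Estimation procedure:}
\begin{enumerate}
\item[]\textsc{Step 1.} (Cross-fitting) Independently of the data, split $\{1,\dots,n\}$ into a fixed number of folds $I_1,\dots,I_L$. From the observations outside $I_\ell$, construct $\hat\gamma_\ell$ and $\hat\lambda_\ell=1/\hat f_\ell$.\footnote{CL use folds of equal size, which may leave out up to $L$ observations. Since $\E|K_h|$ is bounded, each of them contributes only $O_p(\sqrt{h^d/n})$ to the right side of \eqref{EIF}.}
\item[]\textsc{Step 2.} (Averaging) Compute
\[
\hat\beta_t\equiv\frac1n\sum_{\ell=1}^L\sum_{i\in I_\ell}\Big\{\hat\gamma_\ell(t,X_i)+K_h(T_i-t)\hat\lambda_\ell(t,X_i)\big(Y_i-\hat\gamma_\ell(t,X_i)\big)\Big\}.
\]
\end{enumerate}

Errors are measured in CL's partial $L_2$ norm, $\|a\|^2\equiv\int a(x)^2f(t|x)\,dF_X(x)$.

\begin{assumption}\label{A1st}
There are fixed functions $\bar\gamma$ and $\bar\lambda=1/\bar f$, with $\bar f\ge c$, such that for every $\ell$:
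\begin{enumerate}
\item[(a)] $\|\hat\gamma_\ell-\bar\gamma\|=o_p(1)$ and $\|\hat\lambda_\ell-\bar\lambda\|=o_p(1)$;
\item[(b)] $\sqrt{nh^d}\,\|\hat\gamma_\ell-\gamma\|\,\|\hat\lambda_\ell-\lambda\|=o_p(1)$;
\item[(c)] $\bar\gamma=\gamma$ or $\bar\lambda=\lambda$.
\end{enumerate}
\end{assumption}

We need not assume that the estimators are bounded, or that they or their limits are smooth. The next lemma says in what sense $\rho_1$ and $\rho_2$ are nearly centered.

\begin{lemma}[Residuals]\label{Lres}
Under Assumptions~\ref{Amodel} and \ref{Akernel}, there is a constant $M$ such that, for $j=1,2$ and all small $h$,
\[
\big|\E[\rho_j|X]\big|\le Mh^2,\qquad \E[\rho_j^2|X]\le Mh^{-d},\qquad \E\big[|K_h|\,\big|X\big]\le M.
\]
Moreover, as $h\to0$,
\[
h^{-2}\E[\rho_1|X]\to-\frac\kappa2\lambda\Delta f,\qquad
h^{-2}\E[\rho_2|X]\to\frac\kappa2\big(2\nabla\gamma'\nabla f+f\Delta\gamma\big).
\]
\end{lemma}

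\section{Asymptotic theory}
\label{SecAsy}

\begin{theorem}[Asymptotic normality]\label{TIF}
Suppose that Assumptions~\ref{Amodel}--\ref{A1st} hold, $h\to0$, $nh^d\to\infty$, and $nh^{d+4}=O(1)$. Then
\begin{equation}
\sqrt{nh^d}\big(\hat\beta_t-\beta_t\big)=\sqrt{\frac{h^d}n}\sum_{i=1}^n\bigg\{\frac{K_h(T_i-t)}{\bar f(t,X_i)}\big(Y_i-\bar\gamma(t,X_i)\big)+\bar\gamma(t,X_i)-\beta_t\bigg\}+o_p(1).
\label{EIF}
\end{equation}
If also $\E[\gamma^2+\bar\gamma^2]<\infty$, then $\sqrt{nh^d}\big(\hat\beta_t-\beta_t-h^2\B_t\big)\stackrel{d}{\longrightarrow}\mathcal N(0,\V_t)$, where
\begin{align*}
\V_t&\equiv R_k^d\,\E\Big[\E\big[(Y-\bar\gamma)^2\big|T=t,X\big]\,f/\bar f^2\Big],\\
\B_t&\equiv\frac\kappa2\,\E\Big[\big(2\nabla\gamma'\nabla f+f\Delta\gamma+(\gamma-\bar\gamma)\Delta f\big)/\bar f\Big].
\end{align*}
\end{theorem}

The representation \eqref{EIF} and the variance are those of CL. We do not need their third derivatives, their third moments, or their symmetry and differentiability conditions on $k$. The two remarks below list the repairs.

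\begin{remark}[Bias]\label{Rbias}
In the numerator of $\B_t$, CL print $2\nabla\bar\gamma'\nabla f+f\Delta\bar\gamma+(\gamma-\bar\gamma)\Delta\gamma$. This equals ours when the regression is correctly specified. It cannot hold in general, because the estimator uses the fitted regression only at $t$ and so does not depend on its derivatives.
\end{remark}

\begin{remark}[Regularity conditions]\label{Rreg}
Three conditions that we state are used, but not stated, by CL.

(i) Their Assumption 2.3 puts the rates on $\hat f_\ell$, whereas their proof applies them to $\hat\lambda_\ell$, as in our Assumption~\ref{A1st}. The former implies the latter if $\hat f_\ell\ge c'>0$, since $z\mapsto1/z$ is Lipschitz away from zero. This can always be arranged: replacing $\hat f_\ell$ by $\max\{\hat f_\ell,c'\}$ with $c'\le c$ increases neither $|\hat f_\ell-f|$ nor $|\hat f_\ell-\bar f|$.

(ii) Their Assumption 2.1 bounds derivatives of the joint density of $(Y,T,X)$. Their kernel expansions use bounds on the conditional density and its derivatives, along with those on $\sigma^2$ and the derivatives of $\gamma$, uniformly in $x$ and wherever the kernel puts weight. Our Assumption~\ref{Amodel}(c)(d) records what we need of these bounds.

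(iii) They treat $n^{-1}\sum_i\bar\gamma(t,X_i)$ as an average with finite variance. Their third-moment condition bounds $|\gamma-\bar\gamma|$ by Jensen's inequality, so this is then equivalent to our $\E[\gamma^2+\bar\gamma^2]<\infty$.
\end{remark}

\section{Examples}
\label{SecEx}

Each example satisfies the printed hypotheses of CL's theorem but not its printed conclusion. Take $d=1$, $t=0$, $h=n^{-1/5}$, and $k(u)=\frac{15}{16}(1-u^2)^2\mathbf 1\{|u|\le1\}$. Let $\varepsilon\sim\mathcal N(0,1)$ be independent of $(T,X)$. Unless we say otherwise, $Y=\varepsilon$, the variables $T\sim U[-1,1]$ and $X\sim U[0,1]$ are independent, and the nuisance estimators equal the true functions. In all cases $\beta_0=0$.

\medskip\noindent
\textbf{Bias (Remark~\ref{Rbias}):} Let $\hat\gamma_\ell(s,x)=\bar\gamma(s,x)=1+s^2$. Then $\E[\hat\beta_0]=1-2\E[K_h]=0$, in agreement with $\B_0=0$. The printed formula gives $\kappa$. As $nh^5=1$, the printed centering leads to the limit $\mathcal N(-\kappa,\V_0)$.

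\medskip\noindent
\textbf{Small denominators (Remark~\ref{Rreg}(i)):} Let $\hat f_\ell(0|x)=1/n$ for $x\le h$ and $1/2$ otherwise, so that $\|\hat f_\ell-f\|\to0$. Since $nh^2\to\infty$, with probability tending to one some observation has $X_i\le h$ and $|T_i|\le h/2$. Given all $(T_i,X_i)$, the variable $\sqrt{nh}\,\hat\beta_0$ is then normal with variance at least $k(1/2)^2n/h\to\infty$. Hence it is not tight.

\medskip\noindent
\textbf{Conditional density (Remark~\ref{Rreg}(ii)):} Let $Y=T+\varepsilon$, let $X$ have density $x^{-3/2}/2$ on $[1,\infty)$, and let $f(s|x)=1/2+\sin(s\sqrt x)/4$ on $[-1,1]$. The joint density has three bounded derivatives in $s$, but $\B_0=\kappa\E[\sqrt X]/2=\infty$.

\medskip\noindent
\textbf{Second moment (Remark~\ref{Rreg}(iii)):} Let $Y=X+\varepsilon$ with $X$ symmetric stable of index $3/2$. Then $\sqrt{nh}\,\hat\beta_0$ is the sum of a tight term and $\sqrt{h/n}\sum_iX_i$. The latter has the law of $n^{1/15}X$, so the sum is not tight.

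\section{Conclusion and outlook}

When the remainder is written in terms of the true residuals, doubly robust inference for $\beta_t$ takes no more work than inference under correct specification. The identity \eqref{Ediff} is purely algebraic and holds with any weight in place of $K_h$. It may therefore shorten the analysis of other localized estimators, given an analogue of Lemma~\ref{Lres}.

\section*{Appendix: Proofs of Results}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

We write $\lesssim$ for an inequality up to a constant that depends only on $c$, $C$, $N$, $d$, and $k$, and we take $h\le1$.

\medskip\noindent
\textbf{Proof of Lemma~\ref{Lres}:} Fix $x$, and let $\varphi(s)$ be either $f(s|x)$ or $(\gamma(s,x)-\gamma(t,x))f(s|x)$. For all $v\in\mathbb R^d$,
\[
|\varphi(t+v)-\varphi(t)-v'\nabla\varphi(t)|\lesssim|v|^2.
\]
For $t+v\in N$ this is Taylor's theorem. Otherwise $|v|$ is bounded away from zero, and the left side is $\lesssim1+|v|$ by Assumption~\ref{Amodel}(c)(d). Because $\int K(u)du=1$ and $\int uK(u)du=0$,
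\begin{equation}
\frac{\int K(u)\varphi(t+hu)du-\varphi(t)}{h^2}=\int K(u)\,\frac{\varphi(t+hu)-\varphi(t)-hu'\nabla\varphi(t)}{h^2}\,du.
\label{Ekernel}
\end{equation}
The integrand on the right is $\lesssim|u|^2|K(u)|$ in absolute value and tends to $K(u)\,u'\nabla^2\varphi(t)u/2$. So \eqref{Ekernel} is uniformly bounded and, by dominated convergence, tends to $\kappa\Delta\varphi(t)/2$. For the two choices of $\varphi$, the left side equals $-f(t|x)\E[\rho_1|X=x]/h^2$ and $\E[\rho_2|X=x]/h^2$. Since $f(t|x)\ge c$, the claims about the means follow.

For the other bounds, substitute $s=t+hu$ and use Assumption~\ref{Amodel}(b)(d):
\[
\E\big[|K_h|\,\big|X\big]\lesssim\int|K(u)|du,\qquad
h^d\E[\rho_j^2|X]\lesssim1+\int(1+|u|^2)K(u)^2du.
\]
Both integrals are finite by Assumption~\ref{Akernel}.\hfill$\square$

\medskip\noindent
\textbf{Proof of Theorem~\ref{TIF}:} Put $r\equiv\sqrt{nh^d}$, so that $r\to\infty$ and $rh^2=O(1)$. Write $\bar\psi\equiv\psi(\bar\gamma,\bar\lambda)$. A subscript $i$ denotes evaluation at the $i$th observation.

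\smallskip\noindent
\emph{Asymptotically linear representation.} Since $L$ is fixed, \eqref{EIF} follows if $rR_\ell=o_p(1)$ for each $\ell$, where $R_\ell\equiv n^{-1}\sum_{i\in I_\ell}\{\psi_i(\hat\gamma_\ell,\hat\lambda_\ell)-\bar\psi_i\}$. Let $\E_\ell$ denote expectation given the folds and the functions $\hat\gamma_\ell,\hat\lambda_\ell$. Under it, the observations in $I_\ell$ are still independent copies of $(Y,T,X)$. For any function $a$ that is fixed by this conditioning, Lemma~\ref{Lres} and $f\ge c$ give
\[
\E_\ell\bigg[\Big(\frac1n\sum_{i\in I_\ell}a(X_i)\rho_{ji}\Big)^2\bigg]\le\big(\E_\ell[a\rho_j]\big)^2+\frac1n\E_\ell[a^2\rho_j^2]\lesssim(h^4+r^{-2})\|a\|^2.
\]
Apply this to the first two terms of \eqref{Ediff}. For the third, use $\E[|K_h|\,|X]\le M$ and the Cauchy--Schwarz inequality. We obtain
\[
\E_\ell|rR_\ell|\lesssim(1+rh^2)\big(\|\hat\gamma_\ell-\bar\gamma\|+\|\hat\lambda_\ell-\bar\lambda\|\big)+r\|\hat\gamma_\ell-\gamma\|\,\|\hat\lambda_\ell-\lambda\|,
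\]
which is $o_p(1)$ by Assumption~\ref{A1st}. Thus $P(|rR_\ell|>\delta)\le\E[\min\{1,\E_\ell|rR_\ell|/\delta\}]\to0$ for every $\delta>0$.

\smallskip\noindent
\emph{Bias.} Assumption~\ref{A1st}(c) gives $(\gamma-\bar\gamma)\lambda=(\gamma-\bar\gamma)\bar\lambda$. By \eqref{Eid} and Lemma~\ref{Lres},
\[
\frac{\E[\bar\psi]-\beta_t}{h^2}=\E\bigg[(\bar\gamma-\gamma)\frac{\E[\rho_1|X]}{h^2}+\bar\lambda\,\frac{\E[\rho_2|X]}{h^2}\bigg]\to\B_t,
\]
the integrand being dominated by $M(|\bar\gamma-\gamma|+1/c)$. Hence $r(\E[\bar\psi]-\beta_t-h^2\B_t)\to0$.

\smallskip\noindent
\emph{Normality.} Let $W(y,x)\equiv\bar\lambda(t,x)(y-\bar\gamma(t,x))$ and $S\equiv h^{d/2}K_hW(Y,X)=h^{d/2}(\bar\psi-\bar\gamma)$. Since $h^d\operatorname{var}(\bar\gamma)\to0$, the two preceding steps show that $\E[S]\to0$ and
\[
r\big(\hat\beta_t-\beta_t-h^2\B_t\big)=n^{-1/2}\sum_{i=1}^n\big(S_i-\E[S]\big)+o_p(1).
\]
By the Lindeberg--Feller theorem \citep[Proposition 2.27]{vdV}, this normalized sum of i.i.d.\ terms converges to $\mathcal N(0,\V_t)$ if $\operatorname{var}(S)\to\V_t$ and $\E[S^2\mathbf 1\{|S|>\delta\sqrt n\}]\to0$ for every $\delta>0$. The first condition holds because
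\[
\E[S^2]=\E\int K(u)^2\bar\lambda^2\Big\{\sigma^2(t+hu,X)+\big(\gamma(t+hu,X)-\bar\gamma\big)^2\Big\}f(t+hu|X)\,du\to\V_t
\]
by dominated convergence, the integrand being $\lesssim K(u)^2\{1+|u|^2+(\gamma-\bar\gamma)^2\}$. For the second, the same substitution gives
\[
\E\big[S^2\mathbf 1\{|S|\le\delta\sqrt n\}\big]=\iiint K(u)^2W^2\,\mathbf 1\{|K(u)W|\le\delta r\}\,f(y,t+hu|x)\,dy\,du\,dF_X(x).
\]
The integrand tends pointwise to $K(u)^2W(y,x)^2f(y,t|x)$, whose integral is $\V_t$. By Fatou's lemma, the left side has limit inferior at least $\V_t$. Subtracting it from $\E[S^2]\to\V_t$ gives $\E[S^2\mathbf 1\{|S|>\delta\sqrt n\}]\to0$.\hfill$\square$

\end{document}
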